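\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proofof}[1]{\vspace{0.15in}\noindent\textbf{Proof of #1}:\ \ }
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{\huge Positive Definite Estimators and the Limits of Normalized Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Li showed that scaling a vector of $k$ random Fourier features to unit length (``NRFF'') lowers the variance of the kernel estimate. A linear learner could use any other transformation of that vector. The resulting estimators are the positive definite (PD) kernels of the two feature vectors, and we determine how much they can gain. Throughout, the features are i.i.d., the estimator sees only the two vectors, and $k\to\infty$ at a fixed kernel value $K\in(0,1)$.

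\vspace{0.08in}

\noindent For the RBF kernel, the smallest asymptotic variance of a PD estimator whose mean converges to $K$ on an interval is $(1-K^2)^2\frac{2+K^4}{2+2K^4}\cdot\frac1k$. This is up to $40\%$ below the variance of NRFF, and strictly above the Cram\'er--Rao bound. For the Laplace kernel, the ratio of the corresponding optimum to the Cram\'er--Rao bound is unbounded as $K\to1$.

\vspace{0.08in}

\noindent Among unit-norm PD estimators with bias $o(k^{-1/2})$, NRFF is asymptotically the unique optimum. The bias condition is needed: we give an explicit unit-norm PD estimator whose asymptotic mean square error is smaller than that of NRFF at every $K\in(0,1)$.

\vspace{0.08in}

\noindent For Gaussian random projections, we characterize the kernels $\sum a_n\rho^n$, $a_n\ge0$, for which a unit-norm PD estimator attains the Cram\'er--Rao bound locally uniformly in $\rho\in[0,1)$. Apart from an explicit exceptional family, the criterion is the M\"untz condition $\sum_{n\ge1,\,a_n>0}1/n=\infty$. The RBF kernel has such an estimator and the linear kernel does not.
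\end{abstract}

\section{Introduction}

To train a kernel machine with a linear solver, one replaces each data vector by a random sketch and takes inner products. Often the inner product is not the most accurate estimator that the sketches allow. For random projections, maximum likelihood is better~\cite{LHC06}, and one can also use control variates~\cite{KH17}. Such estimators process the two sketches jointly, which a linear solver cannot do.

Normalization acts on one sketch at a time, and Li~\cite{Li17} proved that it reduces the variance of random Fourier features (RFF)~\cite{RR07}. It has also been applied to quantized RFF~\cite{LL21}. We ask how far this improvement can go if normalization is replaced by an arbitrary map.

Other work changes the sketch, by pairing sines with cosines~\cite{SS15}, by orthogonalizing the projections~\cite{Yu16}, or by importance sampling~\cite{SBS24}. The lower bounds that we know concern either the plain RFF estimator, such as~\cite{CJWW23} for the Laplace kernel at high similarity, or unrestricted estimators, such as~\cite{HL17} and the Cram\'er--Rao bound. We are not aware of an earlier bound for all estimators, on a given sketch, that a linear learner can use.

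\subsection{Random Fourier Features and Normalization}

The sketches of two data vectors $u,v$ are $\bX=(X_1,\dots,X_k)$ and $\bY=(Y_1,\dots,Y_k)$. The pairs $(X_j,Y_j)$ are i.i.d.\ copies of
\begin{align}\label{eqn_model}
X=\sqrt2\cos\theta,\qquad Y=\sqrt2\cos(\theta+\delta),\qquad E\,e^{is\delta}=K^{|s|^\alpha},
\end{align}
where $\theta$ is uniform on $[0,2\pi)$ and independent of $\delta$. The exponent $\alpha\in(0,2]$ is known, and the kernel value $K\in(0,1)$ is to be estimated. Gaussian projections give $\alpha=2$ and the RBF kernel $K=e^{-\gamma(1-\rho)}$, where $\rho$ is the correlation of $u$ and $v$. This is the model of~\cite[Theorem 3]{Li17}. Cauchy projections give $\alpha=1$ and the Laplace kernel $K=e^{-\gamma\|u-v\|_1}$.

The functions $e_0=1$ and $e_n(X)=\sqrt2\cos n\theta$ are an orthonormal basis for the law of $X$, and
\begin{align}\label{eqn_eigen}
E[e_n(Y)\mid X]=K^{\ell_n}e_n(X)
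\end{align}
with $\ell_n=n^\alpha$. In particular, $E[Y\mid X]=KX$ and $E[Y^2-1\mid X]=r(X^2-1)$, where $r=K^{2^\alpha}$.

The NRFF estimator is $\hat\rho=\ip{\bX}{\bY}/(\|\bX\|\|\bY\|)$. We denote its asymptotic variance by $V_n(K)/k$. For the RBF kernel, the formula in~\cite{Li17} factors as $V_n=(1-K^2)^2(1+K^2/4)$.

\subsection{Positive Definite (PD) Estimators}

A \emph{PD estimator} is a sequence
\begin{align}\notag
\kappa_k(\bX,\bY)=\ip{\Phi_k(\bX)}{\Phi_k(\bY)},
\end{align}
where $\Phi_k$ is any measurable map into a separable real Hilbert space with $E\|\Phi_k(\bX)\|^2<\infty$. We often drop the index $k$. The estimator is \emph{normalized} if $\|\Phi\|=1$ almost surely. It is \emph{mean-consistent} on an interval if $m(K)=E_K\kappa$ tends to $K$ for every $K$ in that interval. We write $MSE=E_K(\kappa-K)^2$.

There is no limit on the dimension or cost of $\Phi$. Like normalization, $\Phi$ reads only the sketch. We do not treat maps which also read the random projections and phases.

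\subsection{Two Basic Tools}

Whenever (\ref{eqn_eigen}) holds for an orthonormal basis, we can expand $\Phi(\bX)=\sum_{\bn}v_{\bn}\prod_je_{n_j}(X_j)$ over multi-indices $\bn$. With $\ell(\bn)=\sum_j\ell_{n_j}$, this gives
\begin{align}\label{eqn_mean}
m(K)=\sum_{\bn}\|v_{\bn}\|^2K^{\ell(\bn)},\qquad m(1)=E\,\kappa(\bX,\bX).
\end{align}
The positivity of these coefficients is familiar from lower bounds for hashing~\cite{OWZ14}. We denote by $\Phi_1$ the part of $\Phi$ with $\ell(\bn)=1$.

For constructions, define $h_X=\|\bX\|^2/k-1$, $h_Y=\|\bY\|^2/k-1$, and
\begin{align}\notag
\psi=XY-K-\frac{K}{1+r}(X^2+Y^2-2),\qquad \bar\psi=\frac1k\sum_{j=1}^k\psi(X_j,Y_j),\qquad \beta(K)=\frac{K(1-r)}{2(1+r)}.
\end{align}
The two conditional expectations after (\ref{eqn_eigen}), and symmetry, give $E[\psi\mid X]=E[\psi\mid Y]=0$.

\begin{lemma}\label{lem_build}
Let $\tau(t)=\sum a_nt^n$ with $a_n\ge0$ and $\tau(1)=1$. Let $q(t)=\sum q_nt^n$ be a polynomial such that $q(1)=0$, and $q_n=0$ whenever $a_n=0$. There is a normalized PD estimator with
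\begin{align}\label{eqn_build}
\kappa_{\tau,q}=\tau(K)+\tau'(K)\bar\psi+\left[\tau'(K)\beta(K)+q(K)\right](h_X+h_Y)+O_{L^2}(1/k),
\end{align}
uniformly for $K$ in compact subsets of $[0,1)$. For $q=0$, it is $\tau(\hat\rho)$.
\end{lemma}

\proofof{Lemma~\ref{lem_build}} Let $\tilde h$ be $h$ clipped to a fixed interval around $0$ on which $a_n+2q_n\tilde h\ge a_n/2$ for all $n$. Set
\begin{align}\notag
\Phi(\bX)=\bigoplus_n\sqrt{a_n+2q_n\tilde h_X}\ \left(\bX/\|\bX\|\right)^{\otimes n}.
\end{align}
Then $\|\Phi\|=1$, because $q(1)=0$. The estimator is a bounded function of the sample mean $Z=(\ip{\bX}{\bY},\|\bX\|^2,\|\bY\|^2)/k$, and is smooth near $EZ=(K,1,1)$. Its first-order Taylor expansion is the one in (\ref{eqn_build}). The remainder is at most $C\|Z-EZ\|^2$, which has $L^2$ norm $O(1/k)$.\done

\section{The Smallest Variance of a PD Estimator}\label{sec_var}

We state the lower bound for a general sketch with i.i.d.\ coordinates.

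\begin{theorem}\label{thm_lower}
Suppose that, for each $K\in(0,1)$, the pair $(X,Y)$ has both marginals $\mu$ and a density $p_K$ with respect to $\mu\otimes\mu$ which is bounded away from $0$ and $\infty$. Suppose that (\ref{eqn_eigen}) holds for an orthonormal basis of $L^2(\mu)$ with $e_0=1$, $\ell_1=\dots=\ell_d=1$ and $\inf_{n>d}\ell_n>1$. If a PD estimator is mean-consistent on an open interval containing $K$, then
\begin{align}\label{eqn_lower}
\liminf_{k\to\infty}\ k\,Var_K(\kappa_k)\ \ge\ \min_A\ \inf_{f,g\in L^2(\mu)}E_K\left(F_A(X,Y)-f(X)-g(Y)\right)^2,
\end{align}
where $F_A(x,y)=\sum_{a,b=1}^dA_{ab}e_a(x)e_b(y)$ and $A$ ranges over positive semidefinite matrices of trace one.
\end{theorem}

The inner infimum is the efficiency bound of Bickel, Ritov and Wellner~\cite{BRW91} for estimating $EF_A$ when \emph{only the marginals} are known. Thus a PD estimator gains nothing from the fact that the joint law belongs to a known one-parameter family. Theorem~\ref{thm_lower} needs no rate for the bias and no normalization.

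\begin{theorem}\label{thm_exact}
In the RFF model (\ref{eqn_model}), Theorem~\ref{thm_lower} applies and the bound (\ref{eqn_lower}) equals
\begin{align}\label{eqn_Vstar}
V_*(K)=1+\frac r2-K^2-\frac{K^2}{1+r}=V_n(K)-\frac{K^2(1-r)^2}{4(1+r)}.
\end{align}
The bound is attained. Fix any $K_0\in(0,1)$, and let $r_0=K_0^{2^\alpha}$.
\begin{enumerate}
\item[(a)] The $k$-dimensional map $\Phi(\bX)=k^{-1/2}\max(1+h_X,\frac12)^{-1/(1+r_0)}\,\bX$ is mean-consistent on $(0,1)$ and has $k\,MSE\to V_*(K_0)$ at $K_0$.
\item[(b)] There is a normalized PD estimator, mean-consistent on $(0,1)$, with $k\,Var\to V_*(K)$ at every $K\in(0,1)$ and $k\,MSE\to V_*(K_0)$ at $K_0$.
\end{enumerate}
\end{theorem}

The map in (a) is a control variate in multiplicative form. For the RBF kernel,
\begin{align}\notag
V_*=(1-K^2)^2\,\frac{2+K^4}{2+2K^4},
\end{align}
and $V_*/V_n$ decreases from $1$ to $3/5$ as $K$ goes from $0$ to $1$. In particular, no transformation repairs the large relative variance of NRFF at low similarity which was observed in~\cite{Li17}. For the Laplace kernel, $V_*=(1-K^2)(2+K^2)/(2+2K^2)$.

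Let $V_{CR}(K)$ be the reciprocal of the Fisher information in one pair $(X,Y)$. It is the asymptotic variance factor of the maximum likelihood estimator.

\begin{theorem}\label{thm_CR}
For $\alpha=2$, we have $V_{CR}(K)<V_*(K)$ at every $K\in(0,1)$. For $\alpha\in\{1,2\}$, we have $V_{CR}(K)\sim2(1-K)^2$ as $K\to1$.
\end{theorem}

Table~\ref{tab_high} collects the results at high similarity. The price of positive definiteness there is a factor $3/2$ for the RBF kernel and an unbounded factor for the Laplace kernel.

\begin{table}[h!]
\caption{Leading terms of the variance factors as $K\to1$.}\label{tab_high}
\begin{center}
\begin{tabular}{l c c c c}
\hline\hline
Kernel & RFF & NRFF & Best PD estimator & Cram\'er--Rao\\\hline
RBF & $1/2$ & $5(1-K)^2$ & $3(1-K)^2$ & $2(1-K)^2$\\
Laplace & $1/2$ & $\frac32(1-K)$ & $\frac32(1-K)$ & $2(1-K)^2$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

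Theorem~\ref{thm_lower} also covers the sine--cosine features recommended in~\cite{SS15}. There the sketch is the angle $\theta$ itself, $d=2$, and
\begin{align}\notag
F_A=\cos\delta+(A_{11}-A_{22})\cos(2\theta+\delta)+2A_{12}\sin(2\theta+\delta).
\end{align}
The function $\cos\delta-K$ is orthogonal to the last two terms and to every $f(\theta)+g(\theta+\delta)$. So the bound is at least $Var(\cos\delta)$, which the plain inner product attains. No mean-consistent PD estimator improves its asymptotic variance.

\proofof{Theorem~\ref{thm_lower}} The idea is that mean-consistency forces $\Phi$ to be nearly equal to $\Phi_1$. This determines the mean of $\kappa$ under joint laws outside the model, including complex ones.

Choose $L>K$ and $h>0$ so that $Le^{-h}$ and $Le^{h}$ lie in the interval. By (\ref{eqn_mean}),
\begin{align}\notag
e^{-h}m(Le^h)+e^hm(Le^{-h})-2m(L)=2\sum_{\bn}\|v_{\bn}\|^2L^{\ell(\bn)}\left[\cosh\big(h(\ell(\bn)-1)\big)-1\right].
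\end{align}
The left side tends to $0$, and the levels $\ell(\bn)\ne1$ are bounded away from $1$. Hence
\begin{align}\label{eqn_conc}
\sum_{\ell(\bn)\neq1}\|v_{\bn}\|^2L^{\ell(\bn)}\to0,\qquad \sum_{\ell(\bn)=1}\|v_{\bn}\|^2\to1.
\end{align}
Write $\Phi_1=\sum_{j\le k}\sum_{a=1}^d v_{ja}e_a(X_j)$ and $A^{(k)}_{ab}=\sum_j\ip{v_{ja}}{v_{jb}}$. Pass to a subsequence which attains the $\liminf$ and along which $A^{(k)}\to A$. The limit is positive semidefinite with trace one.

Fix a finite sum $\sigma(x,y)=\sum_{a,b\ge1}S_{ab}e_a(x)e_b(y)$. Let $S$ be the operator with kernel $\sigma$, and let $s=\sigma/p_K$. Then $E_Ks=0$ and $E_Ks^2<\infty$. Define $T_\lambda e_n=\lambda^{\ell_n}e_n$, so that $T_K$ has kernel $p_K$. For complex $z$, consider the polynomial
\begin{align}\notag
G_k(z)=\int\kappa(\mathbf{x},\mathbf{y})\prod_{j=1}^k(p_K+z\sigma)(x_j,y_j)\,d\mu^{\otimes2k}=\ip{\Phi}{(T_K+zS)^{\otimes k}\Phi}.
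\end{align}
Its derivative at zero is $G_k'(0)=Cov_K\big(\kappa,\sum_js(X_j,Y_j)\big)$.

Since $\sigma$ is a finite sum, there is a bounded operator $\tilde S$ with
\begin{align}\notag
T_K+zS=T_{\sqrt L}\,C_z\,T_{\sqrt L},\qquad C_z=T_{K/L}+z\tilde S.
\end{align}
The operator $C_z$ fixes $e_0$ and preserves $e_0^\perp$, where its norm is at most $K/L+|z|\|\tilde S\|$. Thus $C_z^{\otimes k}$ is a contraction on a disk $|z|\le z_0$ which does not depend on $k$. By (\ref{eqn_conc}), $T_{\sqrt L}^{\otimes k}\Phi-\sqrt L\,\Phi_1\to0$ in $L^2$. Therefore, uniformly on the disk,
\begin{align}\notag
G_k(z)=L\ip{\Phi_1}{C_z^{\otimes k}\Phi_1}+o(1)=K+z\sum_{a,b=1}^dA_{ab}S_{ab}+o(1).
\end{align}
Cauchy's estimate for the derivative gives
\begin{align}\label{eqn_cov}
Cov_K\Big(\kappa,\sum_js(X_j,Y_j)\Big)\to\sum_{a,b=1}^dA_{ab}S_{ab}=E_K[F_As].
\end{align}
By Cauchy--Schwarz, $\lim k\,Var_K(\kappa)\ge(E_K[F_As])^2/E_Ks^2$ whenever $s\ne0$.

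Let $\mathcal N$ be the space of square-integrable $s$ with $E_K[s\mid X]=E_K[s\mid Y]=0$. It is the orthogonal complement of the functions $f(X)+g(Y)$. Multiplication by $p_K$ is an isomorphism from $\mathcal N$ onto the closed span of $\{e_a\otimes e_b:a,b\ge1\}$ in $L^2(\mu\otimes\mu)$. Hence the functions $s$ used above are dense in $\mathcal N$. The supremum of our bound over them is the squared norm of the projection of $F_A$ onto $\mathcal N$, which is the inner infimum in (\ref{eqn_lower}).\done

\proofof{Theorem~\ref{thm_exact}} In terms of the angles $\theta,\theta'\in[0,\pi]$ of $X$ and $Y$, we have $p_K=\pi[\omega(\theta-\theta')+\omega(\theta+\theta')]$, where $\omega$ is the density of $\delta$ modulo $2\pi$. It is continuous and positive, so Theorem~\ref{thm_lower} applies with $d=1$ and $F_A=XY$. The projection of $XY$ onto $\mathcal N$ is $\psi$. Since $E(X^2Y^2)=1+r/2$ and $Var(X^2+Y^2)=1+r$,
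\begin{align}\notag
E\psi^2=Var(XY)-\frac{K^2}{(1+r)^2}Var(X^2+Y^2)=V_*.
\end{align}
Lemma~\ref{lem_build} with $\tau(t)=t$ and $q=0$ gives
\begin{align}\label{eqn_NRFF}
\hat\rho=K+\bar\psi+\beta(K)(h_X+h_Y)+O_{L^2}(1/k).
\end{align}
Hence $V_n=V_*+\beta^2(1+r)$, which is (\ref{eqn_Vstar}).

For (a), the Taylor argument of Lemma~\ref{lem_build} shows that the estimator is mean-consistent and that at $K_0$ it equals $K_0+\bar\psi+O_{L^2}(1/k)$.

For (b), note that $\beta$ is continuous on $[0,1]$ and $\beta(1)=0$. Choose a polynomial $q$, of degree at most $M$ with $M\ge2$, which vanishes at $1$ and is uniformly close to $-\beta$. Since $K_0^M<K_0<1$, there is a polynomial $P$ of degree $M$ with all coefficients positive, $P(1)=1$ and $P(K_0)=K_0$. Apply Lemma~\ref{lem_build} with $\tau(t)=(1-\epsilon)t+\epsilon P(t)$. The bias is $O(1/k)$ at $K_0$ and at most $\epsilon+O(1/k)$ elsewhere. Also,
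\begin{align}\notag
k\,Var\to(\tau')^2V_*+(\tau'\beta+q)^2(1+r)
\end{align}
locally uniformly. By choosing $q$ and then $\epsilon$, we make this limit uniformly as close to $V_*$ as we wish. Letting the choices improve slowly enough with $k$ proves (b).\done

\proofof{Theorem~\ref{thm_CR}} The score $s=\partial_Kp_K/p_K$ lies in $\mathcal N$, and $E[\psi s]=E[XYs]=1$. So $V_{CR}\le V_*$, with equality only if $\partial_Kp_K=\psi p_K/V_*$. Both sides of this identity are continuous in $(\theta,\theta')$. Let $\alpha=2$ and $\theta'=0$. Then $p_K=\sum_{n\in\mathbb Z}K^{n^2}e^{in\theta}$, and $\psi$ is a trigonometric polynomial of degree exactly two. As $n\to\infty$, the $n$-th Fourier coefficient of $\psi p_K$ is asymptotic to a nonzero multiple of $K^{(n-2)^2}$. That of $\partial_Kp_K$ is $n^2K^{n^2-1}$, which is of smaller order. Hence equality fails.

For the second claim, write $K=e^{-t}$ and $\delta=t^{1/\alpha}Z$. The score of $(\theta,\delta)$ for the parameter $\log t$ is $g(Z)=Z^2/4-1/2$ if $\alpha=2$, and $g(Z)=(Z^2-1)/(Z^2+1)$ if $\alpha=1$. In both cases $Eg^2=1/2$. The score of $(X,Y)$ is $E[g(Z)\mid X,Y]$. We have
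\begin{align}\notag
\left|\arccos(X/\sqrt2)-\arccos(Y/\sqrt2)\right|=|\delta|
\end{align}
unless a multiple of $\pi$ lies between $\theta$ and $\theta+\delta$, an event whose probability tends to $0$ with $t$. As $g$ is even, every bounded truncation of $g(Z)$ is within $o(1)$ in $L^2$ of a function of $(X,Y)$, and therefore so is $g(Z)$. The information about $\log t$ thus tends to $1/2$, and $V_{CR}\sim2(tK)^2\sim2(1-K)^2$.\done

\section{Bias and the Optimality of NRFF}\label{sec_bias}

The estimator in Theorem~\ref{thm_exact}(b) has the smallest variance at every $K$, but its bias may decay slowly away from $K_0$. Some bias is unavoidable.

\begin{theorem}\label{thm_unique}
Consider the RFF model (\ref{eqn_model}).
\begin{enumerate}
\item[(a)] Suppose that a normalized PD estimator has bias $o(k^{-1/2})$ at two distinct points of $(0,1)$. Then $\liminf k\,MSE\ge V_n(K)$ at every $K\in(0,1)$. At any $K$ where $k\,MSE\to V_n(K)$, we have $\sqrt k(\kappa_k-\hat\rho)\to0$ in probability.
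\item[(b)] Suppose that a PD estimator has $E\kappa_k(\bX,\bX)=1+o(k^{-1/2})$. Then $k\,MSE\to V_*(K)$ for at most one $K\in(0,1)$.
\end{enumerate}
\end{theorem}

One might conclude from (a) that NRFF cannot be improved at all similarities at once. It can, if we accept a bias of the same order as the standard deviation, much as in Stein's phenomenon~\cite{Stein56}. By (\ref{eqn_NRFF}), NRFF tends to overestimate $K$ when the sketches are long. We therefore move a little of the weight of a long sketch to its tensor square. Define
\begin{align}\label{eqn_better}
\zeta_X=\min\left\{1,\ \frac{\exp(\sqrt{2k}\,h_X-\frac12)}{8\sqrt k}\right\},\qquad
\kappa^+=\sqrt{(1-\zeta_X)(1-\zeta_Y)}\ \hat\rho+\sqrt{\zeta_X\zeta_Y}\ \hat\rho^{\,2}.
\end{align}

\begin{theorem}\label{thm_better}
The estimator $\kappa^+$ is PD and normalized. In the model (\ref{eqn_model}), with $\eta=e^{-(1-r)/4}$,
\begin{align}\label{eqn_gain}
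k\,MSE\ \to\ V_n(K)-\frac{\sqrt2}{16}K^2(1-r)(1-K\eta)+\frac{e}{64}K^2\left[\eta^2(1-K\eta)^2+\frac{(1-\eta^2)^2}{2}\right].
\end{align}
This limit is strictly smaller than $V_n(K)$ at every $K\in(0,1)$.
\end{theorem}

For the RBF kernel at high similarity, the limit is about $4.55(1-K)^2$, compared with $5(1-K)^2$ for NRFF. The estimator has no tuning parameter. Its feature map has $k+k^2$ coordinates, so the comparison is at equal sketch size and not at equal training cost.

\proofof{Theorem~\ref{thm_unique}} The law of $(\bX,\bY)$ is unchanged when the same signed permutation is applied to both vectors. Let $\bar\kappa$ be the average of $\kappa$ over this group. It is PD, it has the same mean, and it is normalized if $\kappa$ is. Averaging is an orthogonal projection, so
\begin{align}\label{eqn_RB}
MSE(\kappa)=MSE(\bar\kappa)+E(\kappa-\bar\kappa)^2.
\end{align}
Write the feature map of $\bar\kappa$ as $\Phi=\Phi_1+R$, with $\Phi_1=\sum_jv_jX_j$, and let $w=E\|\Phi_1\|^2$. If $\bX'$ is an independent copy of $\bX$, then $\ip{v_i}{v_j}=E[\bar\kappa(\bX,\bX')X_iX_j']$. By invariance, the $v_j$ are orthogonal and $\|v_j\|^2=w/k$.

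Let $K_i=e^{-t_i}$ with $0<t_1<t_2$, and let $\lambda=t_1/t_2$. By (\ref{eqn_mean}),
\begin{align}\notag
(1-\lambda)m(1)+\lambda\frac{m(K_2)}{K_2}-\frac{m(K_1)}{K_1}=\sum_{\bn}\|v_{\bn}\|^2\chi(\ell(\bn)-1),
\end{align}
where $\chi(x)=1-\lambda+\lambda e^{-t_2x}-e^{-t_1x}$. Strict convexity of the exponential gives $\chi(x)>0$ for $x\ne0$, and $\chi(\infty)=1-\lambda>0$. So $\chi(\ell(\bn)-1)$ is bounded away from $0$ over the levels other than $1$. Using also $w=m(1)-E\|R\|^2$, we obtain
\begin{align}\label{eqn_R}
E\|R\|^2+|w-1|\le C\max_{K\in\{1,K_1,K_2\}}|m(K)-K|.
\end{align}

Suppose that the right side is $o(k^{-1/2})$, and fix any $K$. Given $\bX$, the variables $Y_j-KX_j$ are independent and centered, with variance at most $2$. Hence
\begin{align}\notag
E\ip{R(\bX)}{\Phi_1(\bY)-K\Phi_1(\bX)}^2\le2\sum_jE\ip{R}{v_j}^2\le\frac{2w}{k}E\|R\|^2=o(1/k).
\end{align}
Also $E|\ip{R(\bX)}{R(\bY)}|\le E\|R\|^2$. With $U=\ip{\Phi_1}{R}$, it follows that
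\begin{align}\label{eqn_rep}
\bar\kappa=\frac1k\ip{\bX}{\bY}+K\left[U(\bX)+U(\bY)\right]+o_{L^1}(k^{-1/2}).
\end{align}

In case (a), the representation (\ref{eqn_rep}) applies, and $\|\Phi\|=1$ gives
\begin{align}\notag
2U(\bX)=1-w(1+h_X)-\|R(\bX)\|^2=-h_X+o_{L^1}(k^{-1/2}).
\end{align}
Comparing with (\ref{eqn_NRFF}), we find $\bar\kappa=\hat\rho+o_{L^1}(k^{-1/2})$. Thus $\sqrt k(\bar\kappa-K)$ converges in law to $N(0,V_n)$. Both claims follow from Fatou's lemma and (\ref{eqn_RB}).

In case (b), suppose that $k\,MSE\to V_*$ at both $K_1$ and $K_2$. By (\ref{eqn_R}) and (\ref{eqn_mean}), $\bar\kappa$ is mean-consistent on $(0,1)$. Theorems~\ref{thm_lower} and~\ref{thm_exact}, with (\ref{eqn_RB}), then show that at both points $k\,Var(\bar\kappa)\to V_*$ and the bias is $o(k^{-1/2})$. So (\ref{eqn_rep}) applies. Because $k\,Var(\bar\kappa)$ is bounded, (\ref{eqn_cov}) extends by density to $s=\psi$. Therefore
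\begin{align}\notag
kE(\bar\kappa-K_i-\bar\psi)^2\to V_*-2V_*+V_*=0\qquad\text{at }K_i.
\end{align}
Let $f_i(\bX)=\sqrt k\,[U(\bX)+h_X/(1+r_i)]$, where $r_i=K_i^{2^\alpha}$. By (\ref{eqn_rep}), $f_i(\bX)+f_i(\bY)\to0$ in probability at $K_i$. Since $\tanh$ is odd, bounded and Lipschitz, $E[\tanh f_i(\bX)+\tanh f_i(\bY)]^2\to0$. The cross term is nonnegative by (\ref{eqn_mean}), so $f_i(\bX)\to0$ in probability. The law of $\bX$ does not depend on $K$, so $f_1-f_2\to0$ as well. But $f_1-f_2$ is a fixed nonzero multiple of $\sqrt k\,h_X$, which has a nondegenerate normal limit. This is a contradiction.\done

\proofof{Theorem~\ref{thm_better}} With $\xi=\bX/\|\bX\|$, the feature map is the unit vector $\sqrt{1-\zeta_X}\,\xi\oplus\sqrt{\zeta_X}\,\xi^{\otimes2}$. By the central limit theorem, $(\sqrt k\,\bar\psi,\sqrt{2k}\,h_X,\sqrt{2k}\,h_Y)$ converges in law to $(W,N,N')$. Here $N,N'$ are standard normal with correlation $r$, and $W\sim N(0,V_*)$ is independent of them. Put $b=e^{N/2-1/4}$ and $b'=e^{N'/2-1/4}$. By (\ref{eqn_NRFF}) and (\ref{eqn_better}), $\sqrt k(\kappa^+-K)$ converges in law to
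\begin{align}\notag
W+\frac{\beta}{\sqrt2}(N+N')+\frac\Delta8,\qquad \Delta=K^2bb'-\frac K2(b^2+b'^2).
\end{align}
The second moments converge too. Indeed, $|\kappa^+-\hat\rho|\le2(\zeta_X+\zeta_Y)$, and $\sqrt k\,\zeta_X$ has bounded moments of every order by Hoeffding's inequality.

We have $E(b^2)=1$, $E(bb')=\eta$, $E(b^4)=e$, $E(b^3b')=e\eta^3$ and $E(b^2b'^2)=e\eta^4$. Since $(\partial_N+\partial_{N'})\Delta=\Delta$, Gaussian integration by parts gives
\begin{align}\notag
E[(N+N')\Delta]=(1+r)E\Delta=-(1+r)K(1-K\eta).
\end{align}
Moreover,
\begin{align}\notag
E\Delta^2=eK^2\left[K^2\eta^4-2K\eta^3+\frac{1+\eta^4}{2}\right]=eK^2\left[\eta^2(1-K\eta)^2+\frac{(1-\eta^2)^2}{2}\right].
\end{align}
This proves (\ref{eqn_gain}). Finally, $1-\eta\le(1-r)/4$ and $1-K\le1-r$, so $1-\eta\le1-K\eta\le\frac54(1-r)$. The bracket in (\ref{eqn_gain}) is therefore at most
\begin{align}\notag
(1-K\eta)^2+2(1-\eta)^2\le\frac74(1-r)(1-K\eta).
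\end{align}
The strict inequality follows from $7e/256<0.075<\sqrt2/16$.\done

\section{A Comparison Based on Gaussian Projections}\label{sec_gauss}

Suppose that we store the projections of unit data vectors before taking cosines. Then $(X_j,Y_j)$ are i.i.d.\ standard normal pairs with correlation $\rho$, which we take in $[0,1)$. Equation (\ref{eqn_eigen}) holds for the Hermite basis, with $K=\rho$ and $\ell_n=n$. Equation (\ref{eqn_mean}) and Lemma~\ref{lem_build} hold with the same proofs, now with $r=\rho^2$. The score of one pair is $\psi/V$, where
\begin{align}\notag
V=E\psi^2=\frac{(1-\rho^2)^2}{1+\rho^2}
\end{align}
is the variance factor of the maximum likelihood estimator in~\cite{LHC06}.

We want to estimate a kernel $\tau(\rho)=\sum_na_n\rho^n$ with $a_n\ge0$ and $\tau(1)=1$. Call an estimator \emph{efficient} if $kE(\kappa_k-\tau(\rho))^2\to\tau'(\rho)^2V$ uniformly on compact subsets of $[0,1)$. Define
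\begin{align}\notag
\Lambda=\{n:a_n>0\},\qquad B(\rho)=\tau'(\rho)\beta(\rho)=\tau'(\rho)\frac{\rho(1-\rho^2)}{2(1+\rho^2)}=\sum_nB_n\rho^n.
\end{align}

\begin{theorem}\label{thm_Muntz}
The kernel $\tau$ has an efficient normalized PD estimator if and only if
\begin{align}\notag
\sum_{n\in\Lambda,\ n\ge1}\frac1n=\infty\qquad\text{or}\qquad B_n=0\ \text{ for all }n\notin\Lambda.
\end{align}
\end{theorem}

The RBF kernel $e^{-\gamma(1-\rho)}$ satisfies the first condition. So the gap in Theorem~\ref{thm_CR} is a property of the RFF sketch, and it disappears for the raw projections. For a polynomial $\tau$, the second condition requires $\tau'(\sqrt{-1})=0$. This excludes the linear kernel and all kernels $\big(\frac{c+\rho}{c+1}\big)^p$ with $c\ge0$ and integer $p\ge1$. The second condition does hold for $(3\rho+\rho^3)/4$, where $B=\frac38(\rho-\rho^3)$.

We use M\"untz's theorem in the following two forms~\cite[Section 4.2]{BE95}. Let $\Gamma$ be a set of positive integers. If $\sum_{n\in\Gamma}1/n=\infty$, every continuous function on $[0,b]$ which vanishes at $0$ is a uniform limit of linear combinations of $\{t^n:n\in\Gamma\}$. If the sum is finite, no other monomial lies in their closed span in $L^2[0,1]$.

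\proofof{Theorem~\ref{thm_Muntz}} \emph{Sufficiency.} Fix $b<1$. Under either condition, $-B$ can be approximated uniformly on $[0,b]$ by polynomials $q$ with exponents in $\Lambda$. We can also arrange $q(1)=0$. If $\Lambda$ is infinite, subtract $q(1)t^n$ with $n\in\Lambda$ large. If $\Lambda$ is finite, take $q=-B$, which vanishes at $1$. By Lemma~\ref{lem_build},
\begin{align}\notag
kE(\kappa_{\tau,q}-\tau(\rho))^2\to\tau'(\rho)^2V+4(1+\rho^2)(B(\rho)+q(\rho))^2
\end{align}
uniformly on $[0,b]$. Let $b\to1$ and improve $q$, slowly enough with $k$.

\vspace{0.08in}

\emph{Necessity.} Suppose that $\kappa_k$ is efficient and that the sum is finite. We proceed in four steps.

First, efficiency determines $\kappa_k$ to first order. By (\ref{eqn_mean}), the means $m(\rho)$ are analytic and bounded by $1$ in the unit disk. By Vitali's theorem, $m'\to\tau'$ locally uniformly. The score identity gives $k\,Cov(\kappa_k,\bar\psi)=Vm'$, so
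\begin{align}\notag
kE(\kappa_k-\tau(\rho)-\tau'(\rho)\bar\psi)^2=kE(\kappa_k-\tau(\rho))^2-2\tau'Vm'+(\tau')^2V\to0.
\end{align}
Write $t=\hat\rho$, $z_X=\sqrt k\,h_X$, $z_Y=\sqrt k\,h_Y$, and
\begin{align}\notag
D_k=\sqrt k\,(\kappa_k-\tau(t))+B(t)(z_X+z_Y).
\end{align}
Let $\mathcal E_\rho$ be the event that $0\le t\le\frac12$, $t\le\rho\le t+k^{-1/2}$ and $|z_X|,|z_Y|\le2$. On this event $B(t)=B(\rho)+O(k^{-1/2})$. By the expansion (\ref{eqn_build}) of $\tau(\hat\rho)$, we get $E_\rho[D_k^2;\mathcal E_\rho]\to0$ uniformly for $\rho\in[0,\frac34]$.

Second, we make the angle and the two lengths independent. Let $Q$ be the following measure on pairs $(\bX,\bY)$. The cosine $t$ has Lebesgue measure on $[0,\frac12]$, and the pair of directions is uniform given $t$. The two lengths have independent $\chi_k$ laws, restricted to $|z_X|,|z_Y|\le2$. On the support of $Q$, the law of $(\bX,\bY)$ at correlation $\rho$ has density
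\begin{align}\notag
c_k(1-t^2)^{\frac{k-3}{2}}(1-\rho^2)^{-\frac k2}\exp\left\{\frac{2\rho t\|\bX\|\|\bY\|-\rho^2(\|\bX\|^2+\|\bY\|^2)}{2(1-\rho^2)}\right\}
\end{align}
with respect to $Q$, where $c_k$ is of order $\sqrt k$. On $\mathcal E_\rho$ we have $(\|\bX\|-\|\bY\|)^2=O(1)$ and $\|\bX\|\|\bY\|=k+O(\sqrt k)$. So the exponent equals $k\rho(t-\rho)/(1-\rho^2)+O(1)$, while
\begin{align}\notag
\frac k2\log\frac{1-t^2}{1-\rho^2}=-\frac{k\rho(t-\rho)}{1-\rho^2}+O(1).
\end{align}
Hence the density is at least $c\sqrt k$ on $\mathcal E_\rho$, for a constant $c>0$. Each point in the support of $Q$ belongs to $\mathcal E_\rho$ for an interval of $\rho$ of length $k^{-1/2}$. Integrating over $\rho$ gives $\int D_k^2\,dQ\to0$.

Third, we use positive definiteness. Let $\nu_\pm$ be the law of $\|\bX\|$ conditioned on $\pm z_X\in[1,2]$. These two events have probability bounded away from $0$ for large $k$. Let $z_\pm$ be the mean of $z_X$ under $\nu_\pm$. Let $f_\pm(t)$ be the average of $\kappa_k$ over directions with cosine $t$ and two independent lengths drawn from $\nu_\pm$. By Jensen's inequality,
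\begin{align}\label{eqn_fpm}
\sqrt k\,(f_\pm-\tau)+2z_\pm B\to0\qquad\text{in }L^2[0,\tfrac12].
\end{align}
Expand the map $\xi\mapsto\int\Phi(\lambda\xi)\,d\nu_\pm(\lambda)$, which has norm at most $1$, in spherical harmonics. As in~\cite{Schoenberg42}, this gives $f_\pm=\sum_nw_nC_n$ with $w_n\ge0$ and $\sum w_n\le1$. Here
\begin{align}\notag
C_n(t)=E\left(t+i\sqrt{1-t^2}\,Z\right)^n
\end{align}
is the normalized Gegenbauer polynomial, and $Z$ is one coordinate of a uniform point on $S^{k-2}$. For $t\in[0,\frac12]$, the integrand is bounded by $1$, and its first two derivatives in $Z$ are bounded on $|Z|\le\frac12$, uniformly in $n$. Since $EZ=0$ and $EZ^2=1/(k-1)$, we have $C_n(t)=t^n+O(1/k)$ uniformly in $n$ and $t$.

Now let $g\in L^2[0,\frac12]$ have moments $\int t^ng$ which are nonnegative for all $n$ and zero for $n\in\Lambda$. Then $\int g\tau=0$ and $\int gf_\pm\ge-O(1/k)$. By (\ref{eqn_fpm}), $z_\pm\int gB\le o(1)$. Since $z_+\ge1$ and $z_-\le-1$, we conclude that
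\begin{align}\label{eqn_gB}
\int gB=0.
\end{align}

Fourth, we construct such $g$. Fix $n_0\notin\Lambda$. By M\"untz's theorem, some $g_1\in L^2[0,1]$ is orthogonal to $t^{n+1}$ for all $n\in\Lambda$, but not to $t^{n_0+1}$. Let $g_0(t)=tg_1(t)$, extended by zero outside $[0,1]$, and let $M_n=\int t^ng_0$. For $0<\lambda\le\frac12$, define
\begin{align}\notag
g(t)=\int_0^1g_0(x)\,g_0\Big(\frac{t}{\lambda x}\Big)\frac{dx}{\lambda x}.
\end{align}
This function is supported in $[0,\lambda]$. It is in $L^2$ by Minkowski's inequality, because $\int|g_0(x)|x^{-1/2}dx<\infty$. Its moments are $\lambda^nM_n^2$. By (\ref{eqn_gB}), $\sum_nB_nM_n^2\lambda^n=0$ for all $\lambda\in(0,\frac12]$. Since $M_{n_0}\ne0$, we obtain $B_{n_0}=0$.\done

\section{Linearizing the RBF Estimator from GCWS}

Li~\cite[Section 3]{Li17} also compares NRFF with an estimator of the RBF kernel based on generalized consistent weighted sampling (GCWS). Under the model assumption made there, the kernel equals
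\begin{align}\notag
\varphi(g)=\exp\left\{-2\gamma\left(\frac{1-g}{1+g}\right)^2\right\},
\end{align}
where $g$ is the collision probability. Plugging the observed collision rate into $\varphi$ gives a smaller variance than NRFF over a wide range of similarities.

This estimator has no PD counterpart when each sample is stored as an independent, uniformly random $b$-bit hash of its value. Indeed, the two stored values are then identical with probability $g$ and independent otherwise. So (\ref{eqn_eigen}) holds with $K=g$ and $\ell_n=1$ for all $n\ge1$. By (\ref{eqn_mean}), the mean of every PD estimator is convex in $g$, and so is every pointwise limit of such means. But $\varphi$ is strictly increasing and $\varphi'(1)=0$, so it is not convex on any interval $(g_0,1)$. Hence no PD estimator on these hashes has mean converging to $\varphi$ on such an interval. This does not affect the use of GCWS for linearizing the GMM kernel itself, which is what the experiments in~\cite{Li17} measure.

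\section{Conclusion}

A linear learner needs a positive definite estimator, and this requirement has its own efficiency bound. For i.i.d.\ random Fourier features and mean-consistent estimators, the bound is $V_*$, and it is attained. For the RBF kernel, it lies at most $40\%$ below the asymptotic variance of NRFF. Among normalized PD estimators, NRFF is optimal when the bias must be $o(k^{-1/2})$, and is beaten at every similarity in $(0,1)$ when a bias of order $k^{-1/2}$ is allowed. For Gaussian projections, Theorem~\ref{thm_Muntz} decides from the Taylor coefficients of a kernel whether a normalized PD estimator can be efficient.

All of these results are asymptotic in $k$ and concern kernel estimates. We have not studied their effect on classification accuracy.

\end{document}
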